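# Sub-Gaussian Generalization for Orthogonalized Matrix Momentum with Client Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the tail of the risk gap of FedMuon, a federated method with orthogonalized momentum and partial participation. The bound of Chang et al. multiplies a root-mean-square stability coefficient by $\log n\,\log(1/\delta)$. Later work removes $\log n$ and shows that $\log(1/\delta)$ is necessary for general uniformly stable algorithms. We prove that FedMuon has a lighter tail. For bounded smooth losses and Lipschitz orthogonalization, with probability $1-\delta$ the absolute gap is of order
$$\bigl(\chi\gamma+B_\ell/\sqrt{n_{\rm eff}}\bigr)\sqrt{\log(2/\delta)}.$$
Here $\gamma$ is the weighted mean stability coefficient, $B_\ell$ bounds the loss, $n_{\rm eff}$ is the effective sample size, and $\chi$ is a logarithmic constant of the loss. The result is dimension-free, needs no convexity, and allows arbitrary data-independent participation schedules and mini-batches. A matching FedMuon construction shows that the joint dependence on $\gamma$, $n$ and $\delta$ is optimal.

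## 1 Introduction

Most theory for FedMuon concerns convergence to stationary points [3, 4, 5]. Chang et al. [1] instead bound the risk gap $F(\mathbf X_{\rm out})-\widehat F_S(\mathbf X_{\rm out})$ of the returned model. They estimate the effect of replacing one sample and then apply a concentration inequality valid for all stable algorithms. This paper asks whether FedMuon is as hard as the worst stable algorithm.

For general stable algorithms the concentration problem is settled. Nguyen-Cung and Nguyen [10, 11] removed the factor $\log n$, and the remaining factor $\log(1/\delta)$ is optimal [11, 12]. Any better dependence on $\delta$ must use more than stability.

Our proof uses the fact that FedMuon is built from sums, Lipschitz maps and bounded per-sample gradients. Each of these operations changes the Gaussian width of the set of possible iterates by the same rule that governs its diameter. The recursion of [1] therefore controls Gaussian widths with unchanged constants, and this stronger control forces a sub-Gaussian gap.

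The table compares the resulting stability terms, with $r=\log(4/\delta)$. All three bounds also contain the sampling term $B_\ell\sqrt{r/n_{\rm eff}}$. The coefficients $\gamma\le\gamma_{\rm rms}$ are defined in Section 4.2, and $\chi$ depends only on the loss.

| Result | Stability term |
|---|---|
| Chang et al. [1], upper tail | $\gamma_{\rm rms}\,r\log(2n)$ |
| Nguyen-Cung and Nguyen [11], applied to FedMuon | $\gamma_{\rm rms}\,r$ |
| Theorem 4.1, both tails | $\chi\,\gamma\sqrt r$ |

For example, take uniform weights, $\chi=O(1)$, and all stability coefficients equal to $B_\ell/\sqrt n$. Bounds based on stability alone are vacuous once $r\ge\sqrt n$. Our bound is $O(B_\ell\sqrt{r/n})$ for every $r$, which is the Hoeffding rate of a fixed model.

**Contributions.**

- We prove a two-sided sub-Gaussian bound for full-batch and mini-batch FedMuon, under the assumptions used in [1] for these gradients (Theorem 4.1).
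- For sample-proportional weights, we obtain one bound for all schedules, numbers of sampled clients, local sample sizes and batch sizes (Corollary 4.2).
- We give a matching lower bound within FedMuon for every sample size, every stability level and every $\delta\le e^{-4}$ (Theorem 4.3).

## 2 Related Work

Muon replaces the momentum matrix by an approximate polar factor [2], and its federated versions are analyzed in [3, 4, 5]. The closest work is [1]. We take from it the setting, the Lipschitz condition on the orthogonalization map, and the two-state amplification matrix.

Stability bounds go back to [6] and were applied to gradient methods in [7]. Their high-probability forms were sharpened in [8, 9] and made optimal in [10, 11, 12]. Other refinements use second-order differences [13] or linear prediction [14]. We assume neither.

Several ingredients of our proof have earlier sources. The set of outputs over a doubled sample is studied in [15], and Gaussian widths of compositions in [16]. Lemma A.3 uses Marton's sequential coupling [17]. Splitting the sample over many scales comes from [8, 9], and Lemma A.6 is a weighted form of the sorting argument in [18]. Proposition 4.4 adapts the fixed-point count of [10]. The rare event in our lower bound, a single extreme Rademacher feature, follows the idea of [12]. The new steps are the penalized width recursion, the codebook derived from it, and the chaining argument that turns the codebook into a sub-Gaussian tail.

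## 3 Setup

Client $i\in[N]$ holds samples $z_{i,1},\dots,z_{i,n_i}$ with law $\mathcal D_i$ and has weight $p_i>0$, where $\sum_ip_i=1$. Let $\mathcal I$ be the set of the $n=\sum_in_i$ indices $v=(i,j)$. Put
$$w_v=\frac{p_i}{n_i},\qquad n_{\rm eff}=\|w\|^{-2}.$$
For $\mathbf X\in\mathbb R^{d_1\times d_2}$, the risks are
$$F(\mathbf X)=\sum_ip_i\,\mathbb E_{z\sim\mathcal D_i}\ell(\mathbf X,z),\qquad \widehat F_S(\mathbf X)=\sum_{v\in\mathcal I}w_v\,\ell(\mathbf X,z_v).$$
Unmarked norms are Euclidean or Frobenius. The letters $C,c$ denote positive universal constants that may change between occurrences.

### 3.1 Algorithm and Orthogonalization Maps

Fix $R,E\ge1$, $\eta\ge0$ and $\beta\in[0,1]$. In round $s=0,\dots,R-1$, a set $\mathcal C_s$ of $K$ clients starts from the server state $(\mathbf X^s,\mathbf M^s)$. For $k=0,\dots,E-1$, client $i\in\mathcal C_s$ takes a nonempty batch $\mathcal B_i^{s,k}\subseteq[n_i]$ and computes
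$$
\begin{aligned}
\mathbf G_i^{s,k}&=\frac1{|\mathcal B_i^{s,k}|}\sum_{j\in\mathcal B_i^{s,k}}\nabla\ell(\mathbf X_i^{s,k},z_{i,j}),\\
\mathbf M_i^{s,k+1}&=\beta\mathbf M_i^{s,k}+(1-\beta)\mathbf G_i^{s,k},\\
\mathbf X_i^{s,k+1}&=\mathbf X_i^{s,k}-\eta\,\mathrm{Orth}_{s,k,i}(\mathbf M_i^{s,k+1}).
\end{aligned}
$$
The next server state is the average of the $K$ pairs $(\mathbf X_i^{s,E},\mathbf M_i^{s,E})$. We set $\mathbf X_{\rm out}=\mathbf X^R$ and
$$\mathrm{gap}(S)=F(\mathbf X_{\rm out})-\widehat F_S(\mathbf X_{\rm out}).$$
A basic example of an orthogonalization map is the smoothed polar map $\mathrm{Orth}_\lambda(\mathbf M)=\mathbf M(\mathbf M^\top\mathbf M+\lambda\mathbf I)^{-1/2}$, which is $\lambda^{-1/2}$-Lipschitz [1].

## 4 Theory

### 4.1 Assumptions

**Assumption 4.1.** The samples are independent. The initialization, schedule, batches and orthogonalization maps are jointly independent of the samples, and we condition on them.

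**Assumption 4.2.** For every $z$, the function $\ell(\cdot,z)$ is $L_\ell$-Lipschitz with values in $[0,B_\ell]$, where $L_\ell,B_\ell>0$.

**Assumption 4.3.** For every $z$, the gradient $\nabla\ell(\cdot,z)$ is $L_g$-Lipschitz and has norm at most $G_{\max}$.

**Condition 4.1.** Each map $\mathrm{Orth}_{s,k,i}$ is $L_{\rm Orth}$-Lipschitz on a fixed set that contains its input for every training sample.

### 4.2 Finite-Horizon Sub-Gaussian Bound

Following [1], let
$$\mathbf A=\begin{pmatrix}1+\eta L_{\rm Orth}(1-\beta)L_g&\eta L_{\rm Orth}\beta\\(1-\beta)L_g&\beta\end{pmatrix},\qquad \mathbf b=(1-\beta)\begin{pmatrix}\eta L_{\rm Orth}\\1\end{pmatrix},$$
$$a_{s,k}=(1,0)\,\mathbf A^{E(R-s)-1-k}\,\mathbf b,\qquad A_{R,E}=\sum_{s=0}^{R-1}\sum_{k=0}^{E-1}a_{s,k}.$$
The exposure of sample $v=(i,j)$ is
$$\kappa_v=\frac{2G_{\max}}K\sum_{s:\,i\in\mathcal C_s}\ \sum_{k=0}^{E-1}a_{s,k}\frac{\mathbf 1\{j\in\mathcal B_i^{s,k}\}}{|\mathcal B_i^{s,k}|}.\tag{1}$$
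Define
$$\varepsilon_v=\min\{B_\ell,L_\ell\kappa_v\},\qquad \gamma=\sum_vw_v\varepsilon_v,\qquad \gamma_{\rm rms}=\|w\|\,\|\varepsilon\|,\qquad \chi=\log\Bigl(e+\frac{B_\ell L_g}{L_\ell^2}\Bigr).$$
For full batches, $\varepsilon_v$ is exactly the coefficient $\bar\varepsilon_i(\mathcal C)$ in the main theorem of [1]. For mini-batches it is at most the coefficient used there.

**Theorem 4.1.** *Under Assumptions 4.1–4.3 and Condition 4.1, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|\mathrm{gap}(S)|\le C\Bigl(\chi\gamma+\frac{B_\ell}{\sqrt{n_{\rm eff}}}\Bigr)\sqrt{\log\frac2\delta}.$$

**Remark 4.1.** Cauchy–Schwarz gives $\gamma\le\gamma_{\rm rms}$. With equal client sizes and weights it gives $\gamma\le\sqrt{KR/N}\,\gamma_{\rm rms}$, because at most $KR$ clients are ever selected.

**Remark 4.2.** Condition 4.1 is the condition of [1]. The theorem therefore covers the smoothed polar maps, normalized Newton–Schulz maps and spectral-gap tubes treated there. It also covers the identity map, and hence gradient descent, momentum SGD and FedAvg.

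The mean exposure does not depend on who participates. This removes the participation terms, and their extra failure probability, from the random-schedule bound of [1].

**Corollary 4.2.** *Assume in addition that $p_i=n_i/n$. For every schedule and every choice of batches, with probability at least $1-\delta$,*
$$|\mathrm{gap}(S)|\le C\Bigl(\frac{\chi\,G_{\max}L_\ell A_{R,E}}n+\frac{B_\ell}{\sqrt n}\Bigr)\sqrt{\log\frac2\delta}.$$
*The same bound holds for random data-independent schedules and batches with a common constant $L_{\rm Orth}$.*

**Theorem 4.3.** *For every $n\ge1$, $\gamma_0>0$ and $0<\delta\le e^{-4}$, there is a full-batch smoothed-polar FedMuon instance with $n$ samples such that*
$$p_i=n_i/n,\qquad B_\ell=L_\ell=L_g=G_{\max}=1,\qquad \gamma\le 2A_{R,E}/n\le\gamma_0,$$
*and, with probability at least $\delta$,*
$$\mathrm{gap}(S)\ge c\min\Bigl\{1,\bigl(\gamma_0+n^{-1/2}\bigr)\sqrt{\log(1/\delta)}\Bigr\}.$$

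Since $|\mathrm{gap}(S)|\le B_\ell$, Theorems 4.1 and 4.3 determine the worst-case tail over this class up to universal constants.

The main theorem of [1] also admits abstract gradient oracles that satisfy only a replacement-sensitivity inequality. The following fallback covers that case, and also the case of very large $\chi$.

**Proposition 4.4.** *Let the samples be independent and $0\le\ell\le B_\ell$. Suppose that replacing sample $v$ changes every test loss of a deterministic algorithm by at most $\varepsilon_v$, and put $\gamma=\sum_vw_v\varepsilon_v$. With probability at least $1-\delta$,*
$$|\mathrm{gap}(S)|\le8\gamma\log\frac4\delta+B_\ell\sqrt{\frac{2\log(4/\delta)}{n_{\rm eff}}}.$$

**Remark 4.3.** After truncation at $B_\ell$, this fallback is at most a constant times either branch of the bound in [1]. For the branch in the table, use $\gamma\le\gamma_{\rm rms}$. The other branch is at least $c(\|\varepsilon\|+B_\ell\|w\|)\sqrt r$. This is at least $cB_\ell$ when $\|w\|\sqrt r\ge1$, and otherwise $\gamma r\le\|\varepsilon\|\sqrt r$.

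Appendix A proves the concentration inequality, and Appendix B verifies its hypothesis for FedMuon. Appendix C proves Theorem 4.1 and Corollary 4.2. Appendices D and E prove Theorem 4.3 and Proposition 4.4.

## 5 Conclusion

On bounded smooth losses, the risk gap of FedMuon is sub-Gaussian, so its tail is lighter than uniform stability alone can guarantee. The relevant scale is the mean stability coefficient plus the sampling error. For normalized losses this description is optimal in the worst case, and with sample-proportional weights it does not deteriorate under partial participation or mini-batching.

## References

[1] D. Chang, Q. Shi, L. Zhang, Y. Li, R. Zhang. A note on stability for orthogonalized matrix momentum with client sampling. arXiv:2606.01720, 2026.

[2] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.

[3] X. Zhang, H. Gao. On provable benefits of Muon in federated learning. Preprint, 2025.

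[4] Y. Takezawa et al. FedMuon: Federated learning with bias-corrected LMO-based optimization. Preprint, 2025.

[5] J. Liu et al. FedMuon: Accelerating federated learning with matrix orthogonalization. Preprint, 2025.

[6] O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[7] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

[8] V. Feldman, J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*, 2019.

[9] O. Bousquet, Y. Klochkov, N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.

[10] T. Nguyen-Cung, B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

[11] T. Nguyen-Cung, B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.

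[12] P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.

[13] A. Maurer. A second-order look at stability and generalization. *COLT*, 2017.

[14] T. Liu, G. Lugosi, G. Neu, D. Tao. Algorithmic stability and hypothesis complexity. *ICML*, 2017.

[15] S. Sachs, T. van Erven, L. Hodgkinson, R. Khanna, U. Şimşekli. Generalization guarantees via algorithm-dependent Rademacher complexity. *COLT*, 2023.

[16] A. Maurer. A chain rule for the expected suprema of Gaussian processes. *Theoret. Comput. Sci.*, 2016.

[17] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 1986.

[18] E. Candès, J. Romberg, T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 2006.

[19] R. Vitale. Some comparisons for Gaussian processes. *Proc. Amer. Math. Soc.*, 2000.

[20] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

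[21] J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.

## Appendix A. Auxiliary Width and Concentration Lemmas

Write $\|Y\|_\psi=\inf\{s>0:\mathbb Ee^{Y^2/s^2}\le2\}$. This is a norm, and $\|Y\|_\psi\le s$ implies $\Pr\{|Y|>ts\}\le2e^{-t^2}$. A deterministic bound on a conditional $\psi$-norm also holds unconditionally.

Below, $g$ is a standard Gaussian vector in $\mathbb R^D$, and $P$ is the uniform law on the sign cube under discussion. We use four classical facts; see [19] for the first and [20] for the others.

- **(F1) Sudakov–Fernique.** If Gaussian vectors $Y,Z$ have the same mean vector and $\operatorname{Var}(Y_j-Y_k)\le\operatorname{Var}(Z_j-Z_k)$ for all $j,k$, then $\mathbb E\max_jY_j\le\mathbb E\max_jZ_j$.
- **(F2) Sudakov minoration.** If $y_1,\dots,y_M$ have pairwise distances at least $\Delta$, then $\mathbb E\max_j\langle g,y_j\rangle\ge c_0\Delta\sqrt{\log M}$, with $c_0>0$ universal.
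- **(F3) Gaussian concentration.** If $f$ is $L$-Lipschitz, then $\Pr\{f(g)-\mathbb Ef(g)>t\}\le e^{-t^2/(2L^2)}$ for $t\ge0$.
- **(F4) Rademacher sums.** For fixed vectors $y_v$ and $x\sim P$, the variable $\|\sum_vx_vy_v\|$ has $\psi$-norm at most $C(\sum_v\|y_v\|^2)^{1/2}$. This follows from its second moment and McDiarmid's inequality.

Let $\omega(u)=\int_u^\infty e^{-t^2/2}\,dt$, and note that $\int_0^\infty\omega(u)\,du=1$.

**Definition A.1.** Let $I$ be finite and $\kappa\in[0,\infty)^I$. A map $\theta:\{\pm1\}^I\to\mathbb R^D$ is *$\kappa$-width-stable* if, for all $x^0\in\{\pm1\}^I$ and $u\in[0,\infty)^I$,
$$\mathbb E\max_x\Bigl[\langle g,\theta(x)\rangle-\sum_vu_v\kappa_v\mathbf 1\{x_v\ne x_v^0\}\Bigr]\le\sum_v\kappa_v\,\omega(u_v).\tag{2}$$

Increasing $\kappa$ preserves (2). Fixing the coordinates outside a set $J$ gives a $\kappa_J$-width-stable map on $\{\pm1\}^J$. To see this, let $x^0$ agree with the fixed values and send $u_v\to\infty$ for $v\notin J$.

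**Lemma A.2.** *Constant maps are $0$-width-stable. If $\theta$ is $\kappa$-width-stable, then the following hold.*

1. *If $\theta'$ is $\kappa'$-width-stable, then $\theta+\theta'$ is $(\kappa+\kappa')$-width-stable.*
2. *If $f$ is $L$-Lipschitz on the range of $\theta$, then $f\circ\theta$ is $L\kappa$-width-stable.*
3. *If $f_+,f_-$ are $L$-Lipschitz and bounded in norm by $G>0$, then $x\mapsto f_{x_v}(\theta(x))$ is $(L\kappa+2Ge_v)$-width-stable, where $e_v$ is the $v$-th coordinate vector.*

*Proof.* The claim on constants is immediate. Part 1 follows from subadditivity of the maximum. Part 2 is (F1), comparing $f\circ\theta$ with $L\theta$ under the same penalty.

For part 3, assume by symmetry that $x_v^0=+1$, and put
$$Z_\pm=\max_x\Bigl[\langle g,f_\pm(\theta(x))\rangle-L\sum_{v'}u_{v'}\kappa_{v'}\mathbf 1\{x_{v'}\ne x^0_{v'}\}\Bigr],\qquad \bar Z_\pm=Z_\pm-\mathbb EZ_\pm.$$
By part 2, both means are at most $m=L\sum_{v'}\kappa_{v'}\omega(u_{v'})$. The maximum in (2) for the new map is at most
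$$\max\{Z_+,\,Z_--2Gu_v\}\le m+\bar Z_++(\bar Z_--\bar Z_+-2Gu_v)_+.$$
Each $Z_\pm$ is $G$-Lipschitz in $g$, so their difference is $2G$-Lipschitz. By (F3), the expectation of the right side is at most
$$m+\int_{2Gu_v}^\infty e^{-t^2/(8G^2)}\,dt=m+2G\,\omega(u_v).\qquad\square$$

The next lemma converts the sum on the right of (2) into the Euclidean norm of $\kappa$.

**Lemma A.3.** *Let $\theta$ be $\kappa$-width-stable with all $\kappa_v>0$. Let $x$ be a random sign vector whose conditional law given $g$ has Kullback–Leibler divergence at most $\rho$ from $P$. Then*
$$\mathbb E\langle g,\theta(x)\rangle\le\sqrt{2\rho}\,\|\kappa\|.$$

*Proof.* Order the coordinates and let $m_v=\mathbb E[x_v\mid g,x_{<v}]$. The chain rule and Pinsker's inequality give $\sum_v\mathbb Em_v^2\le2\rho$.

Let the $U_v$ be independent and uniform on $[-1,1]$, and independent of $g$. Setting $x_v=\operatorname{sign}(U_v+m_v)$ in order reproduces the law of $(g,x)$. Put $x_v^0=\operatorname{sign}U_v$. Since $U_v$ is independent of $m_v$,
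$$\sum_v\mathbb E\bigl[|U_v|\mathbf 1\{x_v\ne x_v^0\}\bigr]=\frac14\sum_v\mathbb Em_v^2\le\frac\rho2.$$
For $t>0$, apply (2) conditionally on $U$ with $u_v=t|U_v|/\kappa_v$. Using $\int_0^\infty\omega=1$, we obtain
$$\mathbb E\langle g,\theta(x)\rangle\le\sum_v\kappa_v\,\mathbb E\,\omega(t|U_v|/\kappa_v)+\frac{t\rho}2\le\frac{\|\kappa\|^2}t+\frac{t\rho}2.$$
Optimizing over $t$ proves the claim. $\square$

**Lemma A.4 (Codebook).** *Let $\theta$ be $\kappa$-width-stable with all $\kappa_v>0$. There are finitely many centers $y_1,y_2,\dots$ and a label $\iota(x)\in\{1,2,\dots\}$ such that, with $C_1$ universal,*
$$\|\theta(x)-y_{\iota(x)}\|\le C_1\|\kappa\|\quad\text{for every }x,\qquad P\{\iota>b\}\le2b^{-1/3}\quad\text{for every }b\ge1.\tag{3}$$

*Proof.* Put $C_1=5/c_0$ and $\Delta=C_1\|\kappa\|$. We first show that every nonempty subset $Q$ of the cube contains a set $Q'$ with $P(Q')\ge P(Q)^3/4$ whose image lies in a closed ball of radius $\Delta$.

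Let $\nu=P(\cdot\mid Q)$ and $M=\lfloor1/P(Q)\rfloor+1$. Then $M\ge2$ and $1/P(Q)\le M\le2/P(Q)$. Suppose that the preimage of every such ball has $\nu$-mass at most $M^{-2}$. Draw $x^1,\dots,x^M$ from $\nu$, independently of each other and of $g$. By a union bound, their images are pairwise $\Delta$-separated with probability at least $1/2$. The expected maximum of centered variables is always nonnegative, so (F2) gives
$$\mathbb E\max_j\langle g,\theta(x^j)\rangle\ge\tfrac12c_0\Delta\sqrt{\log M}=\tfrac52\|\kappa\|\sqrt{\log M}.$$
Let $x$ be a maximizer among the $x^j$. Given $g$, its law is pointwise at most $M\nu\le M^2P$. Lemma A.3 with $\rho=2\log M$ bounds the same expectation by $2\|\kappa\|\sqrt{\log M}$, a contradiction. Hence some ball gives $P(Q')\ge P(Q)M^{-2}\ge P(Q)^3/4$.

Now let $Q_1$ be the whole cube and set $Q_{k+1}=Q_k\setminus Q_k'$ until nothing remains. Give the points of $Q_k'$ the label $k$, and let $y_k$ be the center of the corresponding ball. Then
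$$1\ge\sum_{j\le k}P(Q_j')\ge kP(Q_k)^3/4.$$
Thus $P\{\iota\ge k\}=P(Q_k)\le(4/k)^{1/3}$, which implies (3). $\square$

**Lemma A.5.** *Suppose $\|Y_{k,k'}\|_\psi\le s$ for all $k,k'\ge1$. Let $\iota,\iota'$ satisfy the tail bound in (3), with arbitrary dependence on each other and on the $Y_{k,k'}$. Then $\|Y_{\iota,\iota'}\|_\psi\le Cs$.*

*Proof.* With $b=e^{t^2/4}$, a union bound gives
$$\Pr\{|Y_{\iota,\iota'}|>ts\}\le4b^{-1/3}+2b^2e^{-t^2}\le6e^{-t^2/12}.$$
Integrating this tail proves the claim. $\square$

**Lemma A.6.** *Suppose $w_v\ge0$ and $0<\kappa_v\le\sigma$ for $v\in J$. Then $J$ has a partition $J_1,J_2,\dots$ with $\|\kappa_{J_l}\|\le\sqrt2\,\sigma$ and*
$$\sum_l\|w_{J_l}\|\le\|w_J\|+\frac{\sqrt2}\sigma\sum_{v\in J}w_v\kappa_v.$$

*Proof.* Sort $J$ by decreasing $w_v/\kappa_v$. Form consecutive blocks, closing a block as soon as its sum of $\kappa_v^2$ reaches $\sigma^2$. This sum is at most $2\sigma^2$ on every block, and at least $\sigma^2$ on all but possibly the last. If $t_l$ is the smallest ratio in $J_l$, then
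$$\|w_{J_{l+1}}\|\le\sqrt2\,\sigma t_l\le\frac{\sqrt2}\sigma\sum_{v\in J_l}w_v\kappa_v.$$
Sum over $l$ and use $\|w_{J_1}\|\le\|w_J\|$. $\square$

**Theorem A.7.** *Let $\theta$ be $\kappa$-width-stable. For $v\in I$, let $w_v\ge0$, and let $h_v:\mathbb R^D\to[-B,B]$ be $L$-Lipschitz with $\Lambda$-Lipschitz gradient, where $B,L>0$. Put*
$$H(x)=\sum_vw_vx_vh_v(\theta(x)),\qquad \Gamma=\sum_vw_v\min\{B,L\kappa_v\}.$$
*Then, for $x\sim P$,*
$$\|H\|_\psi\le C\Bigl[\Gamma\log\Bigl(e+\frac{B\Lambda}{L^2}\Bigr)+B\|w\|\Bigr].$$

*Proof.* By monotonicity of (2) and a limit, we may assume that all $\kappa_v>0$.

*Step 1: nested blocks.* For $t\ge0$, let $\sigma_t=2^{-t}B/L$ and $I_t=\{v:\kappa_v\le\sigma_t\}$. These sets are eventually empty, and $\sum_{v\in I_0}w_v\kappa_v\le\Gamma/L$.

Apply Lemma A.6 to $I_0$ at scale $\sigma_0$ to obtain a partition $\mathcal P_0$. For $t\ge1$, apply it at scale $\sigma_t$ to each set $J'\cap I_t$ with $J'\in\mathcal P_{t-1}$. This gives a partition $\mathcal P_t$ of $I_t$. Since $\sum_{s\le t}\sigma_s^{-1}\le2\sigma_t^{-1}$,
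$$W_t:=\sum_{J\in\mathcal P_t}\|w_J\|\le\|w\|+\frac{3\Gamma}{L\sigma_t}.\tag{4}$$

*Step 2: affine approximations.* For $J\in\mathcal P_t$ and each value of the outside coordinates $x_{-J}$, apply Lemma A.4 to $x_J\mapsto\theta(x)$. Denote the label by $\iota_J(x)$ and the selected center by $\theta_J(x)$. The list of centers depends only on $x_{-J}$. The label satisfies the tail bound in (3) conditionally on $x_{-J}$, and hence unconditionally. Moreover,
$$\|\theta(x)-\theta_J(x)\|\le2C_1\sigma_t\qquad\text{for every }x.\tag{5}$$
For $v\in J$, define
$$T_{v,t}=h_v(\theta_J)+\langle\nabla h_v(\theta_J),\theta-\theta_J\rangle.$$

For $v\in I_0$, let $t(v)$ be the last level with $v\in I_t$. Then $\sigma_{t(v)}<2\kappa_v$, so (5) gives $|h_v(\theta)-T_{v,t(v)}|\le8C_1L\kappa_v$. For $v\notin I_0$ we have $|h_v|\le B=\min\{B,L\kappa_v\}$. With $T_{v,-1}=0$, telescoping gives the pointwise bound
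$$|H|\le C\Gamma+\sum_{t\ge0}\sum_{J\in\mathcal P_t}|D_{J,t}|,\qquad D_{J,t}=\sum_{v\in J}w_vx_v(T_{v,t}-T_{v,t-1}).\tag{6}$$

*Step 3: one block.* Let $t\ge1$, let $J\in\mathcal P_t$, and let $J'\in\mathcal P_{t-1}$ contain $J$. For points $y,y'$, define
$$\alpha_v(y,y')=h_v(y)-h_v(y')-\langle\nabla h_v(y'),y-y'\rangle,\qquad \xi_v(y,y')=\nabla h_v(y)-\nabla h_v(y').$$
Then
$$T_{v,t}-T_{v,t-1}=\alpha_v(\theta_J,\theta_{J'})+\langle\xi_v(\theta_J,\theta_{J'}),\theta-\theta_J\rangle.\tag{7}$$
Put $\mu_t=\min\{L,\Lambda\sigma_t\}$. Whenever $\|y-y'\|\le6C_1\sigma_t$, the two Lipschitz assumptions give
$$|\alpha_v(y,y')|\le C\mu_t\sigma_t,\qquad\|\xi_v(y,y')\|\le C\mu_t.\tag{8}$$

Fix labels $k,k'$. Let $y$ be the $k$-th center for $J$ and $y'$ the $k'$-th center for $J'$. If both exist and $\|y-y'\|\le6C_1\sigma_t$, set
$$Y_{k,k'}=\Bigl|\sum_{v\in J}w_vx_v\alpha_v(y,y')\Bigr|+2C_1\sigma_t\Bigl\|\sum_{v\in J}w_vx_v\xi_v(y,y')\Bigr\|.$$
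Otherwise set $Y_{k,k'}=0$.

Because $J\subseteq J'$, both lists of centers are determined by $x_{-J}$. Conditionally on $x_{-J}$, the two sums are therefore Rademacher sums with fixed coefficients. By (F4) and (8), $\|Y_{k,k'}\|_\psi\le C\mu_t\sigma_t\|w_J\|$.

By (5), the selected centers satisfy $\|\theta_J-\theta_{J'}\|\le6C_1\sigma_t$. Hence (5) and (7) give $|D_{J,t}|\le Y_{\iota_J,\iota_{J'}}$, and Lemma A.5 yields
$$\|D_{J,t}\|_\psi\le C\mu_t\sigma_t\|w_J\|.\tag{9}$$
For $t=0$, use the same argument with one label, $\alpha_v=h_v(y)$ and $\xi_v=\nabla h_v(y)$. Since $B=L\sigma_0$, it gives (9) with $\mu_0:=L$.

*Step 4: summation.* By (4), (6) and (9),
$$\|H\|_\psi\le C\Gamma+C\sum_{t\ge0}\mu_t\sigma_tW_t\le C\Gamma+C\|w\|\sum_{t\ge0}L\sigma_t+C\Gamma\sum_{t\ge0}\frac{\mu_t}L.$$
Finally, $\sum_{t\ge0}L\sigma_t=2B$, and
$$\sum_{t\ge0}\frac{\mu_t}L=1+\sum_{t\ge1}\min\Bigl\{1,2^{-t}\frac{B\Lambda}{L^2}\Bigr\}\le C\log\Bigl(e+\frac{B\Lambda}{L^2}\Bigr).\qquad\square$$

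## Appendix B. Gaussian-Width Recursion

Fix two examples $z_v^+,z_v^-$ for every $v\in\mathcal I$. For $x\in\{\pm1\}^{\mathcal I}$, let $S_x=(z_v^{x_v})_v$. Every iterate of FedMuon on $S_x$ is then a map from the cube to $\mathbb R^{d_1d_2}$.

**Lemma B.1.** *Under Assumption 4.3 and Condition 4.1, the map $\theta(x)=\mathbf X_{\rm out}(S_x)$ is $\kappa$-width-stable, with $\kappa$ given by (1).*

*Proof.* The initial state is constant in $x$. Suppose that $\mathbf X_i^{s,k}$ and $\mathbf M_i^{s,k}$ are width-stable with vectors $\kappa^X$ and $\kappa^M$. Let $\zeta_i^{s,k}\in\mathbb R^{\mathcal I}$ equal $2G_{\max}/|\mathcal B_i^{s,k}|$ at the indices $(i,j)$ with $j\in\mathcal B_i^{s,k}$, and zero elsewhere.

Apply Lemma A.2(3) to each sample $v$ of the batch, with $f_\pm=\nabla\ell(\cdot,z_v^\pm)$, and average using parts 1 and 2. This shows that $\mathbf G_i^{s,k}$ is $(L_g\kappa^X+\zeta_i^{s,k})$-width-stable.

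By Condition 4.1, the orthogonalization map is Lipschitz on the whole range of $x\mapsto\mathbf M_i^{s,k+1}$. Parts 1 and 2 therefore give the next state the vectors
$$\kappa^M_{\rm new}=\beta\kappa^M+(1-\beta)(L_g\kappa^X+\zeta_i^{s,k}),\qquad \kappa^X_{\rm new}=\kappa^X+\eta L_{\rm Orth}\,\kappa^M_{\rm new}.$$
For each $v$, the pair $\mathbf u=(\kappa_v^X,\kappa_v^M)^\top$ thus becomes $\mathbf A\mathbf u+(\zeta_i^{s,k})_v\mathbf b$. Server averaging averages these pairs, again by parts 1 and 2. For $v=(i,j)$, the server pairs satisfy $\mathbf u^0=0$ and
$$\mathbf u^{s+1}=\mathbf A^E\mathbf u^s+\frac{\mathbf 1\{i\in\mathcal C_s\}}K\sum_{k=0}^{E-1}(\zeta_i^{s,k})_v\,\mathbf A^{E-1-k}\mathbf b.$$
The first entry of $\mathbf u^R$ is (1). $\square$

By the triangle inequality, the three rules of Lemma A.2 also hold for the effect of flipping one coordinate. The same computation therefore shows that replacing sample $v$ moves $\mathbf X_{\rm out}$ by at most $\kappa_v$. This is the recursion of [1], and it makes Proposition 4.4 applicable with $\varepsilon_v=\min\{B_\ell,L_\ell\kappa_v\}$.

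## Appendix C. Main Two-Sided Generalization Bound

*Proof of Theorem 4.1.* Let $(z_v^+)_v$ and $(z_v^-)_v$ be independent copies of the sample, and let $x\sim P$ be independent of both. Put
$$h_v(\mathbf X)=\ell(\mathbf X,z_v^-)-\ell(\mathbf X,z_v^+),\qquad\theta(x)=\mathbf X_{\rm out}(S_x).$$
Then
$$H=\sum_vw_vx_vh_v(\theta(x))=\widehat F_{S_{-x}}(\theta(x))-\widehat F_{S_x}(\theta(x)).$$
The samples $S_x$ and $S_{-x}$ are independent copies of $S$, so $\mathrm{gap}(S_x)=\mathbb E[H\mid S_x]$. Jensen's inequality gives
$$\mathbb E\,\varphi(\mathrm{gap}(S))\le\mathbb E\,\varphi(H)\qquad\text{for every convex }\varphi.\tag{10}$$

Condition on all pairs $(z_v^+,z_v^-)$. By Lemma B.1, Theorem A.7 applies with $B=B_\ell$, $L=2L_\ell$ and $\Lambda=2L_g$. Here $\Gamma\le2\gamma$, and the logarithm is at most $\chi$. The resulting bound does not depend on the pairs, so (10) gives
$$\|\mathrm{gap}(S)\|_\psi\le C\bigl(\chi\gamma+B_\ell\|w\|\bigr).$$
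The tail bound for the $\psi$-norm completes the proof. $\square$

*Proof of Corollary 4.2.* Sum (1) over $j$ and then over the $K$ clients of each round. This gives $\sum_v\kappa_v=2G_{\max}A_{R,E}$. Since $w_v=1/n$, we have $\gamma\le2G_{\max}L_\ell A_{R,E}/n$, and Theorem 4.1 applies. For random schedules and batches, integrate the conditional statement. $\square$

## Appendix D. Matching Lower Bound

We use the Lasry–Lions theorem [21] in the following form. If $f:\mathbb R^D\to[-1,1]$ is $1$-Lipschitz, then
$$\tilde f(\theta)=\sup_y\inf_u\bigl[f(u)+2\|u-y\|^2-4\|y-\theta\|^2\bigr]$$
is differentiable with $8$-Lipschitz gradient. The formula shows directly that $\tilde f$ is $1$-Lipschitz, takes values in $[-1,1]$, satisfies $f-\frac18\le\tilde f\le f$, and is even when $f$ is even.

*Proof of Theorem 4.3.* In this proof, put $r=\log(1/\delta)\ge4$ and $k=\lfloor r/4\rfloor$. Then $k\ge r/8$ and $e^{-4k}\ge\delta$.

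**Case 1: $\gamma_0\sqrt n\le200$ or $n\le8r$.** It suffices to obtain a gap of at least $c\min\{1,\sqrt{r/n}\}$. Take one client, $\eta=0$, uniform $z\in\{\pm1\}$ and $\ell(\mathbf X,z)=(1-z)/2$.

Split the sample into $k'=\min\{n,k\}$ blocks of size at least $n/(2k')$. By the Paley–Zygmund inequality and symmetry, a block of size $b$ has sum at least $\sqrt b/2$ with probability at least $3/32>e^{-4}$. All blocks do so with probability at least $\delta$. On that event the gap is at least $\sqrt{k'/(32n)}$.

**Case 2: $\gamma_0\sqrt n>200$ and $n>8r$.** Put
$$m=\min\bigl\{n,\lfloor\gamma_0n\sqrt k/30\rfloor\bigr\}.$$
Since $n>32k$, we have $m\ge32k$. Also $m/n\ge c\min\{1,\gamma_0\sqrt r\}$. It therefore suffices to obtain a gap of $m/(40n)$.

*The rare event.* Let $Y\sim\mathrm{Bin}(m,1/2)$, $h=\lceil3m/4\rceil$ and $\pi=\Pr\{Y>h\}$. Hoeffding's inequality gives $0<\pi\le1/4$. Put $M=\lfloor1/(2\pi)\rfloor\ge1/(4\pi)$.

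Client 1 holds $m$ uniform samples from $\mathcal Z_0=\{\pm1\}^M$. For $l\in[M]$, let $Y_l$ count its samples whose $l$-th entry is $+1$. The $Y_l$ are independent copies of $Y$. Define the disjoint events
$$Q_l=\{Y_l>h+k,\ \ Y_{l'}\le h\text{ for all }l'\ne l\}.$$
The ratio $\Pr\{Y=y+1\}/\Pr\{Y=y\}=(m-y)/(y+1)$ is at most $1/3$ for $y\ge h$. It is at least $2/9$ for $y\le h+k$, because $h+k\le13m/16$ and $m\ge32$. Hence
$$\pi\le\tfrac32\Pr\{Y=h+1\},\qquad\Pr\{Y>h+k\}\ge(2/9)^k\Pr\{Y=h+1\}.$$
Since $(1-\pi)^{M-1}\ge1/2$,
$$\Pr\Bigl\{\bigcup_lQ_l\Bigr\}=M\Pr\{Y>h+k\}(1-\pi)^{M-1}\ge\frac1{12}\Bigl(\frac29\Bigr)^k\ge e^{-4k}\ge\delta.$$

*The loss.* Parameters are column vectors indexed by $\mathcal Z_0$. Let $\mathbf c(S)$ be the vector of sample counts of client 1, and put $\theta(S)=\sqrt{2/k}\;\mathbf c(S)$.

If $S\in Q_l$ and $S'\in Q_{l'}$ with $l\ne l'$, then $Y_l(S)-Y_l(S')>k$. The two count vectors have integer entries and equal sums, so
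$$\|\mathbf c(S)-\mathbf c(S')\|^2\ge\|\mathbf c(S)-\mathbf c(S')\|_1\ge2k.$$
Thus $\|\theta(S)-\theta(S')\|\ge2$.

For each $z\in\mathcal Z_0$, the assignment $f_z(\theta(S))=z_l$ for $S\in Q_l$ is therefore well defined and $1$-Lipschitz. Extend it to the whole space with the same Lipschitz constant, clip it to $[-1,1]$, and precompose it with the entrywise absolute value. The result $f_z$ is even and keeps the assigned values. Define
$$\ell(\theta,z)=\frac12-\frac1{10}\bigl(\tilde f_z(\theta)+\tanh\theta_z\bigr).$$
This loss satisfies Assumptions 4.2 and 4.3 with all four constants equal to $1$. Since $\tilde f_z$ is even, $\nabla\ell(0,z)=-e_z/10$. If $m<n$, add a second client holding $n-m$ copies of a fixed extra example with constant loss $1/2$. It contributes nothing to the gap.

On $Q_l$, the entry $z_l$ has empirical mean at least $1/2$ and population mean $0$. So the empirical mean of $\tilde f_z(\theta(S))$ exceeds its population mean by at least $3/8$. The corresponding difference for the second term of the loss is
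$$\sum_z\Bigl(\frac{\mathbf c_z}m-2^{-M}\Bigr)\tanh\bigl(\sqrt{2/k}\;\mathbf c_z\bigr),$$
which is nonnegative by Chebyshev's sum inequality. Since $p_1=m/n$, on $\bigcup_lQ_l$ we have
$$F(\theta(S))-\widehat F_S(\theta(S))\ge\frac{3m}{80n}.\tag{11}$$

*The algorithm.* Take $R=E=K=1$, $\mathcal C_0=\{1\}$, $\beta=0$ and zero initialization. Use $\mathrm{Orth}_\lambda$ with $\eta=10m\sqrt{2\lambda/k}$. Then $A_{R,E}=\eta/\sqrt\lambda=10m\sqrt{2/k}$, so
$$\gamma\le\frac{2A_{R,E}}n=\frac{20\sqrt2\,m}{n\sqrt k}\le\gamma_0.$$
The full-batch gradient at zero is $\mathbf G=-\mathbf c(S)/(10m)$, and
$$\mathbf X_{\rm out}=\theta(S)\,\bigl(1+\|\mathbf G\|^2/\lambda\bigr)^{-1/2}.$$
As $\lambda\to\infty$, this converges to $\theta(S)$ uniformly over the finitely many samples. For large enough $\lambda$, (11) and the Lipschitz property of the loss give $\mathrm{gap}(S)\ge m/(40n)$ on $\bigcup_lQ_l$. $\square$

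## Appendix E. Fallback for General Oracles

*Proof of Proposition 4.4.* Use the notation of Appendix C and condition on the pairs. Flipping $x_{v'}$ changes each $h_v(\theta(x))$ by at most $2\varepsilon_{v'}$. Fix $\tau\ne0$ with $8|\tau|\gamma\le1$, and put $m_v(x)=\tau w_vh_v(\theta(x))$.

Let the $V_v$ be independent with $\Pr\{V_v>t\}=(1+e^{2t})^{-1}$. As in [10], call $x$ *fixed* if $x_v(m_v(x)+V_v)>0$ for every $v$. Then
$$\Pr\{x\text{ is fixed}\}=\prod_v\frac{e^{x_vm_v(x)}}{2\cosh m_v(x)}\ge2^{-n}\exp\Bigl(\tau H(x)-\frac{\tau^2B_\ell^2\|w\|^2}2\Bigr).\tag{12}$$

Condition on a given $x$ being fixed. The margins $E_v=x_v(m_v(x)+V_v)$ remain independent. The law of $V_v$ is symmetric with hazard rate at most $2$, so conditionally $\Pr\{E_v\le t\}\le2t$. We can therefore couple the margins with independent uniform variables $U_v$ on $[0,1]$ such that $U_v\le2E_v$.

Suppose that another point is fixed and differs from $x$ on the set $J$. Put $s=\sum_{v\in J}\varepsilon_v$ and $b_v=4|\tau|w_v$. For $v\in J$ we have $0<E_v\le2|\tau|w_vs$, so $s>0$ and $U_v\le b_vs$. Hence
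$$1\le\frac1s\sum_v\varepsilon_v\mathbf 1\{U_v\le b_vs\}\le Z_s,\qquad Z_s:=\sum_v\varepsilon_vb_v\frac{\mathbf 1\{U_v\le b_vs\}}{\min\{1,b_vs\}}.$$
As $s$ decreases through the finitely many positive subset sums of $\varepsilon$, the process $Z_s$ is a nonnegative martingale with mean $4|\tau|\gamma\le1/2$. By Doob's inequality, $x$ is the only fixed point with conditional probability at least $1/2$.

The events "$x$ is the only fixed point" are disjoint, so $\sum_x\Pr\{x\text{ is fixed}\}\le2$. With (10) and (12), this gives
$$\mathbb Ee^{\tau\,\mathrm{gap}(S)}\le2\exp\Bigl(\frac{\tau^2B_\ell^2}{2n_{\rm eff}}\Bigr).$$
Markov's inequality for both signs of $\tau$, with
$$|\tau|=\min\Bigl\{\frac1{8\gamma},\ \frac{\sqrt{2n_{\rm eff}\log(4/\delta)}}{B_\ell}\Bigr\},$$
proves the claim. $\square$

## Appendix F. Limitations and Future Work

We do not weaken the Lipschitz condition on the orthogonalization map or reduce the amplification weights of [1]. These weights can still grow exponentially with the horizon.

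Theorem 4.1 requires gradients that are batch averages for a smooth loss. For abstract oracles we prove only Proposition 4.4. The factor $\chi$ does not depend on the sample size, dimension, confidence level or algorithm, but we do not know whether it can be removed.

Theorem 4.3 is a worst-case statement in terms of $\gamma$, $n$ and $\delta$. Its instance uses one round, a large step, high dimension and, in general, partial participation. It does not exclude lighter tails for a particular schedule, horizon or stepsize.
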